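# Negative inductive types in the Calculus of Algebraic Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Mendler's theorem, a finite system of recursive simple types is strongly normalizing exactly when no type depends negatively on itself. A polymorphic or dependent inductive type is an infinite system of types. We ask when it can be added, with its weak recursor, to the Calculus of Constructions.

We give a complete answer for nested types whose parameters are shifted by unary type constructors, and whose constructor arguments are built with arrows from the type itself, $nat$ and $\bot$. If there is neither $nat$ nor a recursive argument, the absence of negative cycles among instances is necessary and sufficient. Otherwise, the exact condition is that the signs of the occurrences extend to a morphism on the monoid generated by their shifts. Normalization of these types is decidable in polynomial time for one parameter, and undecidable for two.

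For families indexed by one word or number, with constructor terms as indices and a constructor from $nat$ at every index, we prove that normalization is decidable and equivalent to order-consistency, a condition from logic programming.

## 1 Introduction

Typed $\lambda$-calculi restrict recursive types in several ways. The Calculus of Inductive Constructions [6] accepts strictly positive types only. In the Calculus of Algebraic Constructions (CAC), which adds symbols defined by rewriting to the Calculus of Constructions (CC) [4], Blanqui [3] also justifies recursors for non-strictly positive types. Stratified types [13, 9] allow occurrences of either sign at strictly smaller indices. Finally, Mendler-style iteration needs no positivity, but does not then provide case analysis [1].

The reason given in [3] for stopping at positivity is Mendler's theorem [16]: a finite system of recursive equations between simple types is strongly normalizing iff no type depends negatively on itself. But the types of CAC have parameters and indices. A declaration of $C:\star\Rightarrow\star$ defines infinitely many types at once, and a negative occurrence of the symbol $C$ need not make any of them depend on itself. In the simply typed calculus, infinite systems bring nothing new, since a term uses finitely many equations [7]. A polymorphic term may use all of them. So, *which negative inductive types are normalizing?* We know of no earlier exact criterion for polymorphic or dependent types.

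Two examples show what is at stake. The first is a nested type [2]:

$$
\begin{aligned}
here&:(X:\star)\,\neg\, yab\,(list\,X)\Rightarrow yab\,X\\
later&:(X:\star)\,yab\,(list\,X)\Rightarrow yab\,X
\end{aligned}
$$

No instance of $yab$ depends on itself. Yet
$$L=[X][k]\,k\,(here\,X\,([t]\,k\,(later\,X\,t)))$$
has type $(X:\star)\neg\neg\,yab\,X$. The recursor gives $R:(X:\star)\neg\,yab\,X$, by sending $here\,X\,k$ to $L\,(list\,X)\,k$ and $later\,X\,t$ to $R\,(list\,X)\,t$. This proof of $\bot$ is Yablo's paradox [20]. If the argument of $later$ is given the type $yab\,(list\,(list\,X))$ instead, we will see that the calculus is strongly normalizing.

The second example is:

$$
\begin{aligned}
one&:(X:\star)\,\neg\, nand\,(list\,X)\Rightarrow nand\,X\\
two&:(X:\star)\,\neg\, nand\,(list\,(list\,X))\Rightarrow nand\,X
\end{aligned}
$$

As in Yablo's paradox, every instance depends both positively and negatively on a later one. Nevertheless, $nand$ is strongly normalizing. It ceases to be even weakly normalizing if one adds the constructor $var:(X:\star)\,nat\Rightarrow nand\,X$.

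We explain these facts by classifying the nested types built from arrows, $nat$ and $\bot$ whose parameters are shifted by unary type constructors (Sections 6 and 7). For this class, normalization is decidable with one parameter and undecidable with two (Section 8). We also give a decidable exact criterion for families indexed by one word, assuming a constructor like $var$ (Section 9). We consider weak recursors only.

The sufficient condition of Section 4 comes from logic programming. Order-consistency is due to Sato [18], and Fages [8] proved that it ensures the existence of a stable model [10]. Our fixpoint argument follows the splitting proof of Lifschitz and Turner [15]. Tennant [19] observed that the proof of Yablo's paradox does not normalize. The two main new constructions are a finite well-typed term without normal form, obtained from any periodic conflict of signs that can carry numerals (Section 5), and a compactness argument proving normalization despite such conflicts (Section 7).

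## 2 The calculus

We follow the notation of [3]. Terms are
$$t::=\star\mid\Box\mid x\mid f\mid[x:t]t\mid tt\mid(x:t)t,$$
where $f$ is a symbol, $[x:T]u$ an abstraction and $(x:T)U$ a product. A non-dependent product is written $T\Rightarrow U$. We put $\bot=(X:\star)X$ and $\neg T=T\Rightarrow\bot$, and omit obvious annotations. The typing rules are those of CC, with a closed type $\tau_f$ for each symbol $f$ and conversion modulo $\to\;=\;\to_\beta\cup\to_\iota$.

**Definition 1 (Inductive types).** An *inductive type* is a symbol $C:(\vec z:\vec V)\star$ with finitely many constructors $c_i:(\vec x:\vec T)C\vec v$. Their types are well formed using $C$ and previously declared symbols. Each $T_j$ is generated by
$$T::=B\mid C\vec w\mid(y:T)T,$$
and $C$ occurs in none of $\vec V,\vec v,B,\vec w$.

An occurrence $C\vec w$ in $T_j$ has sign $-$ if it lies in the domain of an odd number of products, and sign $+$ otherwise. The type $C$ is *positive* if all signs are $+$. An argument is *recursive* if $T_j=(\vec\alpha:\vec W)C\vec w$, and the displayed occurrence is then its *head*. We allow $C$ to occur in $\vec W$.

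The *recursor* of $C$ is
$$rec:(\vec z:\vec V)(z:C\vec z)(P:(\vec z:\vec V)C\vec z\Rightarrow\star)(\vec y:\vec U)P\vec zz,$$
where $U_i=(\vec x:\vec T)(\vec x':\vec T')P\vec v(c_i\vec x)$, with one $T'_j=(\vec\alpha:\vec W)P\vec w(x_j\vec\alpha)$ for each recursive argument. Its rules are
$$rec\,\vec z\,(c_i\vec x)\,P\,\vec y\to_\iota y_i\,\vec x\,\vec t',\qquad t'_j=[\vec\alpha:\vec W]\,rec\,\vec w\,(x_j\vec\alpha)\,P\,\vec y.$$

This is the canonical weak recursor of [3], with parameters treated as indices and the positivity requirement removed.

The rules are left-linear and non-overlapping, so $\to$ is confluent [14]. We use the basic metatheory of CAC [4], which does not depend on positivity: substitution, inversion, subject reduction, and the classification of typable terms into objects, predicates and kinds $(\vec x:\vec T)\star$.

We fix a *base signature*: a finite sequence of positive inductive types containing $nat$, with constructors $0$ and $s$. A further inductive type $C$ is *normalizing* if every term typable in any environment, using the base signature, $C$, its constructors and its recursor, belongs to the set $\mathcal{SN}$ of strongly normalizing terms.

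## 3 Strong normalization

We will use reducibility with two different notions of terminating term. We therefore combine saturated sets, as in [11], with the interpretation schema of [3], leaving a few parameters open. In this section, the set $\mathcal T$ of terms may contain extra constants without rules.

*Elimination contexts* are given by $E::=[\,]\mid E\,u\mid rec\,\vec t\,E\,p\,\vec y$. For $\mathcal P\subseteq\mathcal T$, we call $E$ a *$\mathcal P$-context* if all its side terms $u,\vec t,p,\vec y$ belong to $\mathcal P$.

**Definition 2 (Frames).** A *frame* consists of a set $\mathcal P\subseteq\mathcal{SN}$, an equivalence $\approx$ which is either conversion or the total relation, and a relation $t\lhd Z$ between terms and sets of terms. A set $R\subseteq\mathcal P$ is *saturated* if $E[t]\in R$ whenever $E$ is a $\mathcal P$-context, $t\lhd Z$ and $E[Z]\subseteq R$. We require the following.

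- **(F1)** The relation $\lhd$ includes:
  - **(S1)** $x\lhd\emptyset$ for every variable $x$;
  - **(S2)** $([x:U]v)u\lhd\{v\{x\mapsto u\}\}$ if $U,u\in\mathcal P$;
  - **(S3)** $rec\,\vec t\,(c\vec u)\,p\,\vec y\lhd\{\text{its }\iota\text{-contractum}\}$ if $\vec t,\vec u,p,\vec y\in\mathcal P$.
- **(F2)** If $t\lhd Z$ and $t'\in Z$, then $t\approx t'$.
- **(F3)** $\mathcal P$ is saturated and contains $\star$. It contains $(x:U)V$ if $U,V\in\mathcal P$. It contains $f\vec t$ if $\vec t\in\mathcal P$ and $f$ is an inductive type or a constructor. It contains $t$ if $tx\in\mathcal P$.

Saturated sets contain the variables and form a complete lattice. By composition of contexts:

$$\text{if $R$ is saturated and $E$ is a $\mathcal P$-context, then }\{r\in\mathcal P\mid E[r]\in R\}\text{ is saturated.}\tag{1}$$

The *standard frame* has no extra constants, $\mathcal P=\mathcal{SN}$, conversion for $\approx$, and only the rules (S1)–(S3). The saturation of $\mathcal{SN}$ is the usual head expansion lemma: an infinite reduction from $E[t]$ would have to contract the redex $t$, and would then reach a reduct of the term in $E[Z]$.

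**Definition 3 (Interpretation schema).** A *label* is a word of symbols. Let $\mathcal R_\star=\mathcal R_\Box$ be the set of saturated sets equipped with a label. The label is empty unless otherwise stated; labels matter only in Section 7. Let $\mathcal R_U=\{\emptyset\}$ if $U$ is a type, and let $\mathcal R_{(x:U)K}$ be the set of functions from $(\mathcal T/{\approx})\times\mathcal R_U$ to $\mathcal R_K$.

A *valuation* $\rho$ assigns to each variable a term $x\rho$ and a value $\rho(x)$. Given $I_C\in\mathcal R_{\tau_C}$ for each inductive type, we put $[\![t]\!]_\rho=\emptyset$ for objects and, otherwise:

- $[\![\star]\!]_\rho=[\![\Box]\!]_\rho=\mathcal P$, $\ [\![x]\!]_\rho=\rho(x)$, $\ [\![C]\!]_\rho=I_C$;
- $[\![(x:U)V]\!]_\rho=\{t\mid\forall u\in[\![U]\!]_\rho\ \forall S\in\mathcal R_U,\ tu\in[\![V]\!]_{\rho,x\mapsto(u,S)}\}$;
- $[\![\,[x:U]v\,]\!]_\rho(u,S)=[\![v]\!]_{\rho,x\mapsto(u,S)}$;
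- $[\![tu]\!]_\rho=[\![t]\!]_\rho(u\rho,[\![u]\!]_\rho)$.

The valuation is *valid* for $\Gamma$ if $\rho(x)\in\mathcal R_U$ and $x\rho\in[\![U]\!]_\rho$ for all $x:U$ in $\Gamma$. A symbol $f$ is *computable* if $f\in[\![\tau_f]\!]$.

The interpretation of a product is included in $\mathcal P$ by (F3). It is saturated because $E\,u$ is a $\mathcal P$-context whenever $E$ is one and $u\in\mathcal P$.

By induction on $t$, the value $[\![t]\!]_\rho$ depends on the terms $x\rho$ only up to $\approx$, and
$$[\![t\{x\mapsto u\}]\!]_\rho=[\![t]\!]_{\rho,x\mapsto(u\rho,[\![u]\!]_\rho)}.$$
Hence the interpretation of a typable term is invariant under reduction. Indeed, the equation handles $\beta$-redexes that are predicates, and every other redex is an object.

**Lemma 4 (Adequacy).** *If $\Gamma\vdash t:T$, the symbols of $t$ are computable and $\rho$ is valid for $\Gamma$, then $t\rho\in[\![T]\!]_\rho$. In particular, $t\in\mathcal{SN}$.*

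*Proof.* We proceed by induction on $t$, using inversion and invariance under conversion. Variables and symbols are covered by the hypotheses. The cases of $\star$ and products follow from (F3), leaving the bound variable unsubstituted. Applications follow from the substitution equation. For $[x:U]v$, the induction hypothesis gives $U\rho\in\mathcal P$, and we use (S2). For the last claim, take $x\rho=x$ and arbitrary values. ∎

A *point* of $C$ is a tuple $\pi=(\vec t,\vec S)$ of arguments for $I_C$, with $\vec t$ taken up to $\approx$. We write $\vec v[\rho]$ for the point $(\vec v\rho,[\![\vec v]\!]_\rho)$. We fix the labels of $I_C$ in advance. The interpretations of $C$ are then the maps from points to saturated sets, ordered pointwise.

**Definition 5 (Interpretation of inductive types).** Let $[\![T_j]\!]^{I,J}_\rho$ be obtained by interpreting the head occurrence of $C$, if any, by $J$, and the other occurrences by $I$. Let $\varphi(I,J)(\pi)$ be the least saturated set containing all terms $c\,\vec x\rho$ such that
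$$c:(\vec x:\vec T)C\vec v,\qquad \vec v[\rho]=\pi,\qquad \rho(x_j)\in\mathcal R_{T_j}\ \text{ and }\ x_j\rho\in[\![T_j]\!]^{I,J}_\rho\ \text{ for all }j.$$
Let $\Phi(I)$ be the least fixpoint of the monotone map $J\mapsto\varphi(I,J)$.

**Lemma 6 (Fixpoints).** *In any frame, assume that the symbols declared before $C$ are computable and that $I_C=I=\Phi(I)$. Then $C$, its constructors and its recursor are computable.*

*Proof.* The symbol $C$ is computable by (F3), and the constructors are computable since $I=\varphi(I,I)$.

For the recursor, fix valid terms $p,\vec y$ for its last arguments, and let $Q$ be the value of $P$. The types of these arguments do not depend on $\vec z,z$. For $\pi=(\vec t,\vec S)$, put
$$J(\pi)=\{t\in I(\pi)\mid rec\,\vec u\,t\,p\,\vec y\in Q(\pi,t)\text{ for all }\vec u\in\mathcal P\text{ with }\vec u\approx\vec t\,\}.$$
This set is saturated, by composition of contexts and (F2). We must prove $I\le J$, for which $\varphi(I,J)\le J$ suffices.

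Let $c_i\vec x\rho$ be a generator of $\varphi(I,J)(\pi)$. Since $J\le I$, the valuation $\rho$ is valid for $\vec x:\vec T$, and $c_i\vec x\rho\in I(\pi)$. Extend $\rho$ by the fixed data for $P,\vec y$. By (S3) and the validity of $y_i$, it remains to prove $t'_j\rho\in[\![T'_j]\!]_\rho$ for each recursive argument.

Let $\rho'$ extend $\rho$ validly to $\vec\alpha:\vec W$. By Lemma 4, the terms $\vec w\rho'$ and $\vec W\rho'$ belong to $\mathcal P$. Moreover, $(x_j\vec\alpha)\rho'\in J(\vec w[\rho'])$. So the body of $t'_j$, instantiated by $\rho'$, belongs to $[\![P\vec w(x_j\vec\alpha)]\!]_{\rho'}$. We conclude by (S2). ∎

If $C$ is positive, then $\Phi$ is monotone and has a fixpoint. Thus, **in every frame and for every choice of labels, the base signature has an interpretation making all its symbols computable.**

## 4 Order-consistent types

For a negative type, $\Phi$ need not be monotone. It may become so if the ordering is reversed at some of the instances.

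**Definition 7 (Dependency graph).** The vertices of the graph $G_C$ are the tuples of arguments of $C$, typable or not, up to conversion. Consider a constructor $c:(\vec x:\vec T)C\vec v$ and an occurrence $C\vec w$ of sign $\delta$ in $\vec T$. There is an edge of sign $\delta$ from $\vec v\theta$ to $\vec w\theta$ for every substitution $\theta$ of strongly normalizing terms for $\vec x$ and the variables bound above the occurrence.

The sign of a path is the product of the signs of its edges, the empty path being positive. A *conflict* $a\rightrightarrows b$ is a pair of paths of opposite signs from $a$ to $b$. The type $C$ is *order-consistent* if there is no infinite sequence $a_0\rightrightarrows a_1\rightrightarrows\cdots$.

A negative cycle through $a$ gives $a\rightrightarrows a$, and is therefore excluded.

**Theorem 8 (Strong normalization).** *Every order-consistent type is normalizing.*

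*Proof.* We find a fixpoint of $\Phi$ in the standard frame. Write $I(a)$ for the restriction of $I$ to the points whose term part is the vertex $a$. Let $\le^+$ be $\le$ and $\le^-$ be $\ge$. We first prove:

$(*)$ If $I(b)\le^\delta I'(b)$ for every path of sign $\delta$ from $a$ to $b$, then $\Phi(I)(a)\le\Phi(I')(a)$.

Let $H$ be the set of ends of positive paths from $a$. Let $J$ be $\Phi(I')$ on $H$ and $\mathcal{SN}$ elsewhere. For $b\in H$, head occurrences lead from $b$ into $H$, and an edge of sign $\delta$ from $b$ ends a path of sign $\delta$ from $a$. So, by induction on the types $T_j$,
$$\varphi(I,J)(b)\le\varphi(I',\Phi(I'))(b)=J(b).$$
Hence $\varphi(I,J)\le J$ and $\Phi(I)\le J$, which proves $(*)$.

In particular, $\Phi(I)(a)$ depends only on the values of $I$ at vertices reachable from $a$. By Zorn's lemma, take a maximal solution of $I=\Phi(I)$ defined on a set $D$ closed under successors. Suppose that some vertex lies outside $D$. By order-consistency, there is $a\notin D$ with no conflict $a\rightrightarrows b$ such that $b\notin D$.

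Let $N$ be the set of vertices outside $D$ that are reachable from $a$. All paths from $a$ to a given $b\in N$ have the same sign $\delta_b$. Keep $I$ fixed on $D$, and order its possible values at $b\in N$ by $\le^{\delta_b}$. A path of sign $\delta$ from $b\in N$ ends either in $D$ or at some $b'\in N$ with $\delta_{b'}=\delta_b\delta$. By $(*)$, $\Phi$ is therefore monotone on this complete lattice. Tarski's theorem extends the solution to $D\cup N$, a contradiction.

We conclude by Lemmas 6 and 4. ∎

## 5 Yablo's paradox

We now build terms without normal form. We assume a variable $e:\bot$, so that every type $A$ has the inhabitant $eA$. We write $\bullet$ for this inhabitant when $A$ is clear, and $t\parallel u$ for $e(\bot\Rightarrow\bot\Rightarrow\bot)\,t\,u$.

Let $\leadsto$ be the least preorder containing $\to$ and the *extraction steps* $e\,u_1\ldots u_n\leadsto u_i$, which are performed at the root only. By confluence, if $t$ has a normal form and $t\leadsto u$, then $u$ has a normal form which is a subterm of that of $t$. It is a proper subterm if an extraction was used. So a term starting a $\leadsto$-sequence with infinitely many extractions has no normal form.

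Fix an environment $\Delta$ and a non-empty set $\Theta$ of closed well-typed substitutions for it. A type-preserving substitution $\sigma$ from $\Delta$ to itself is *admissible* if $\sigma\theta\in\Theta$ for all $\theta\in\Theta$. Terms are typed in $e:\bot,\Delta$.

**Definition 9 (Channels).** A *channel* of sign $\delta$ from a type $A$ to a type $B$ is a pair of terms $(i,o)$ such that, for all $\theta\in\Theta$ and all terms $a,k$:

$$
\begin{array}{llll}
\delta=+:& i:A\Rightarrow B,& o:B\Rightarrow\neg\neg A,& o\theta\,(i\theta\,a)\,k\leadsto k\,a;\\
\delta=-:& i:\neg A\Rightarrow B,& o:B\Rightarrow\neg A,& o\theta\,(i\theta\,k)\,a\leadsto k\,a.
\end{array}
$$

We then write $A\prec^\delta B$. A *numeric channel* to $B$ is defined in the same way, with $A=nat$ and $a$ ranging over numerals only.

Channels are preserved by admissible substitutions. We leave $\theta$ implicit from now on.

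**Lemma 10.**

1. *$A\prec^+A$, $\ B\prec^+(A\Rightarrow B)$ and $A\prec^-(A\Rightarrow B)$.*
2. *If $A\prec^\delta B\prec^\epsilon B'$, then $A\prec^{\delta\epsilon}B'$. If the first channel is only numeric, the result is a numeric channel.*
3. *If $Y\prec^-Y$, then some typable term has no normal form.*

*Proof.* (1) Take respectively:

- $i\,a=a$ and $o\,a\,k=k\,a$;
- $i\,b=[y]b$ and $o\,f\,k=k\,(f\,\bullet)$;
- $i\,k=[y]\,e(\bot\Rightarrow B)(k\,y)$ and $o\,f\,a=e(\neg B)(f\,a)$.

(2) Let $(i_1,o_1)$ and $(i_2,o_2)$ be the two channels. Take:

$$
\begin{array}{lll}
\epsilon=+:& i\,p=i_2(i_1\,p),& o\,y\,q=o_2\,y\,([b]\,o_1\,b\,q);\\
\epsilon=-:& i\,p=i_2([b]\,o_1\,b\,p),& o\,y\,q=o_2\,y\,(i_1\,q).
\end{array}
$$

Then $o\,(i\,p)\,q\leadsto o_1(i_1\,p)\,q$ in the first case, and $o\,(i\,p)\,q\leadsto o_1(i_1\,q)\,p$ in the second.

(3) This is Mendler's loop. For $\omega=[y]\,e(\neg\bot)(o\,y\,y)$, we have $\omega(i\,\omega)\leadsto\omega(i\,\omega)$, with an extraction. ∎

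In Yablo's paradox, each sentence speaks about all the later ones. A conflict only relates a type to the next one. A numeric channel supplies the missing quantifier.

**Lemma 11 (Paradox).** *Let $Y$ be a type in $\Delta$ and let $\sigma$ be admissible. Assume that $Y\sigma\prec^+Y$, that $Y\sigma\prec^-Y$, and that there is a numeric channel of either sign to $Y$. Then some typable term has no normal form.*

*Proof.* We write $t_n$ for $t\sigma^n$. Let $(i^\pm,o^\pm)$ be the channels $Y_1\prec^\pm Y_0$. Composing the numeric channel to $Y_1$ with one of them gives a negative numeric channel $(i^N,o^N)$ to $Y_0$.

*Step 1: functions on numerals.* We define $serve:(nat\Rightarrow\neg\neg Y_2)\Rightarrow Y_0$ and $ask:Y_0\Rightarrow nat\Rightarrow\neg\neg Y_2$ by

$$
\begin{aligned}
serve\ g&=i^-_0\big([r:Y_1]\ o^-_1\,r\,(i^N_2\,([m:nat]\ g\,m\,(o^-_1\,r)))\big),\\
ask\ y\ m\ k&=o^-_0\,y\,\big(i^-_1\,([w:Y_2]\ k\,w\parallel o^N_2\,w\,m)\big).
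\end{aligned}
$$

Let $m$ be a numeral, let $r$ be the last argument of $o_0^-$ in $ask$, and put $k'=o^-_1\,r$. For every $w$, we have both $k'w\leadsto k\,w$ and $k'w\leadsto o^N_2\,w\,m$. With $h=[m]\,g\,m\,k'$, it follows that
$$ask\,(serve\,g)\,m\,k\leadsto k'(i^N_2h)\leadsto o^N_2(i^N_2h)\,m\leadsto h\,m.$$
Thus

$$ask\,(serve\,g)\,m\,k\leadsto g\,m\,k',\qquad\text{where }k'w\leadsto k\,w\text{ for all }w.\tag{2}$$

We now replace $\sigma$ by $\sigma^2$. By composition, we still have channels $(i^\pm,o^\pm)$ for $Y_1\prec^\pm Y_0$. The types of $serve$ and $ask$ now mention $Y_1$ in place of $Y_2$, and (2) holds for $serve_n$ and $ask_n$, for all $n$.

*Step 2: the term.* We define $next:Y_0\Rightarrow Y_2$, $\ L:\neg Y_0$ and, for each natural number $m$, a term $M^m:Y_0$:

$$
\begin{aligned}
next\ y&=serve_2\big([m][k]\ ask_0\,y\,(s(s\,m))\,([w]\,o^+_1\,w\,([w']\,o^+_2\,w'\,k))\big),\\
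L\,y&=e(\neg\bot)\big(ask_0\,y\,0\,([w]\,o^-_1\,w\,(next\,y))\big),\\
M^0&=i^-_0\,L_1,\qquad M^{m+1}=i^+_0\,M^m_1.
\end{aligned}
$$

Call $y$ an *$n$-server* if $ask_n\,y\,m\,k\leadsto k\,M^m_{n+1}$ for all numerals $m$ and all $k$.

There is a $0$-server. Let $\vec x$ be the variables of $\Delta$. The recursor of $nat$, used at the type $(\Delta)Y$, gives $M:nat\Rightarrow(\Delta)Y$ with base case $[\Delta]M^0$ and step $r\mapsto[\Delta]\,i^+_0(r\,\vec x\sigma)$. By induction on $m$, we have $M\,m\,\vec x\sigma^n\to^*M^m_n$ for all $n$. By (2),
$$y^0=serve_0([m][k]\,k\,(M\,m\,\vec x\sigma))$$
is a $0$-server.

If $y$ is an $n$-server, then $next_n\,y$ is an $(n+2)$-server. Indeed, with $k'$ given by (2),

$$
\begin{aligned}
ask_{n+2}\,(next_n\,y)\,m\,k&\leadsto o^+_{n+1}\,M^{m+2}_{n+1}\,([w']\,o^+_{n+2}\,w'\,k')\\
&\leadsto o^+_{n+2}\,M^{m+1}_{n+2}\,k'\ \leadsto\ k'M^m_{n+3}\ \leadsto\ k\,M^m_{n+3}.
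\end{aligned}
$$

Moreover, with at least one extraction,
$$L_n\,y\leadsto o^-_{n+1}\,M^0_{n+1}\,(next_n\,y)\leadsto L_{n+2}\,(next_n\,y).$$
Hence $(L\,y^0)\theta$ has no normal form, for any $\theta\in\Theta$. ∎

## 6 Nested types

A *letter* is an inductive type $F:\star\Rightarrow\star$ of the base signature, such as $list$. For a word $\mu=F_1\ldots F_n$, we write $\mu X$ for $F_1(\ldots(F_nX))$. A *shift* is a $d$-tuple of words. Shifts form a monoid under componentwise concatenation, and act componentwise on $\vec X=X_1\ldots X_d$.

**Definition 12 (Nested types).** A *nested type* with $d$ parameters is an inductive type whose constructors have types
$$(\vec X:\star)\,T_1\Rightarrow\cdots\Rightarrow T_n\Rightarrow C\vec X,\qquad T::=B\mid C(\mu\vec X)\mid T\Rightarrow T.$$
Here a *leaf* $B$ is any type without $C$ that is not an arrow between types. We say that $C$ is:

- *infinitary* if $nat$ is a leaf or some argument is recursive;
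- *finitary* if every leaf is $\bot$ and no argument is recursive;
- *simple* if every leaf is $nat$ or $\bot$;
- *balanced* if any two finite sequences of occurrences of $C$ with the same product of shifts have the same product of signs.

Every simple type is either finitary or infinitary. Balance means that the signs extend to a morphism from the monoid generated by the shifts to $\{+,-\}$.

**Theorem 13 (Infinitary types).** *An infinitary nested type is normalizing iff it is balanced. If it is not balanced, some typable term has no normal form.*

*Proof.* A non-empty path of $G_C$ starts from a tuple $\vec t$ of normal terms and ends at $\mu\vec t$, where $\mu$ is the product of its shifts in reverse order. The tuple $\mu\vec t$ is normal and, given $\vec t$, determines $\mu$. So a balanced type has no conflict, and Theorem 8 applies.

Conversely, let $\Delta=\vec X:\star$ and let $\Theta$ be the set of all closed well-typed substitutions. For each argument $T_j$ of a constructor $c$, we have $T_j\prec^+C\vec X$ by
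$$i\,a=c\,\vec X\bullet\cdots a\cdots\bullet,\qquad o\,t=rec\,\vec X\,t\,([\vec X][z]\neg\neg T_j)\,\vec y,$$
where the branch for $c$ is $[\vec X][\vec x][\vec x'][k]\,k\,x_j$ and the other branches are $\bullet$. By Lemma 10, an occurrence of shift $\mu$ and sign $\delta$ gives $C(\mu\vec X)\prec^\delta C\vec X$.

If $C$ is not balanced, substitution and composition give channels of both signs for a single shift $\mu$. To apply Lemma 11 with $Y=C\vec X$ and $\sigma=\{\vec X\mapsto\mu\vec X\}$, we only need a numeric channel. If $nat$ is a leaf, Lemma 10 provides one.

Otherwise, some constructor $c$ has a recursive argument $T_j=\vec W\Rightarrow C(\nu\vec X)$. We define $N:nat\Rightarrow(\vec X:\star)C\vec X$ by recursion:
$$N\,0\,\vec X=c\,\vec X\bullet\cdots\bullet,\qquad N(s\,m)\vec X=c\,\vec X\bullet\cdots([\vec\alpha]\,N\,m\,(\nu\vec X))\cdots\bullet.$$
Put $i\,m=N\,m\,\vec X$ and $o\,t=rec\,\vec X\,t\,([\vec X][z]\neg\neg nat)\,\vec y$, where the branch for $c$ is
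$$[\vec X][\vec x][\vec x'][k]\ \ k\,0\parallel x'_j\bullet\cdots\bullet([m]\,k\,(s\,m))$$
and the others are $\bullet$. By induction on the numeral $m$, for all $\theta$ and $k$, we have $o\,(i\,m)\,k\leadsto k\,m$. One extracts the left side of $\parallel$ if $m=0$, and the right side otherwise. ∎

For instance, let $a,b\ge1$ and consider the type with the single constructor
$$lam:(X:\star)\,\big(C(list^aX)\Rightarrow C(list^bX)\big)\Rightarrow C\,X.$$
In the equations $ma+nb=m'a+n'b$, the possible values of $m-m'$ are the multiples of $b/\gcd(a,b)$. So this type is normalizing iff $b/\gcd(a,b)$ is even.

## 7 Finitary types

In this section, $C$ is a finitary nested type in which $C\vec X$ itself, with the empty shift, has no negative occurrence. An example is $nand$, which is not order-consistent. The recursor of $C$ is just case analysis.

The equations defining the instances of $C$ can be solved on any finite set of instances. We will regard a term as computable if finitely many equations suffice to make it so. Generic constants make this notion compatible with function spaces.

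*Shapes* are given by $A::=\top\mid\mathbf 0\mid C_\mu\mid A\Rightarrow A$, where $\mu$ is a shift. For an argument type $T$, let $T^\mu$ be the shape obtained by replacing each $C(\nu\vec X)$ by $C_{\nu\mu}$, and $\bot$ by $\top\Rightarrow\mathbf 0$. For a constructor $c$, let $c^\mu$ be the sequence $\top,\ldots,\top,T_1^\mu,\ldots,T_n^\mu$, with one $\top$ for each parameter.

A *model* $\mathcal M$ assigns a saturated set of the standard frame to each $C_\mu$. We extend it to all shapes: $\mathcal M(\top)=\mathcal{SN}$, $\mathcal M(\mathbf 0)$ is the least saturated set, and
$$\mathcal M(A\Rightarrow B)=\{t\mid\forall a\in\mathcal M(A),\ ta\in\mathcal M(B)\}.$$
The model is *correct* on a set $D$ of shifts if, for all $\mu\in D$, $\mathcal M(C_\mu)$ is the least saturated set containing the terms $c\,\vec a$ with $\vec a\in\mathcal M(c^\mu)$.

Every finite $D$ has a correct model. Take $\mathcal{SN}$ outside $D$, and treat the elements of $D$ by decreasing total length. The equation for $C_\mu$ involves only longer shifts and positive occurrences of $C_\mu$, so Tarski's theorem solves it.

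**Definition 14 (Local computability).** We add to the terms infinitely many *generic constants* of each shape. An *$\mathcal M$-substitution* $\gamma$ replaces, without capture, each generic constant of shape $A$ by an element of $\mathcal M(A)$. Let $\langle A\rangle$ be the set of terms $t$ for which there is a finite set $D$, called a *support*, such that
$$t\gamma\in\mathcal M(A)\quad\text{for every $\mathcal M$ correct on $D$ and every $\mathcal M$-substitution $\gamma$.}$$

A generic constant of shape $A$ belongs to $\langle A\rangle$. Finitely many memberships always have a common support.

**Lemma 15.** $\langle A\Rightarrow B\rangle=\{t\mid\forall a\in\langle A\rangle,\ ta\in\langle B\rangle\}$.

*Proof.* For $\subseteq$, take a common support. For $\supseteq$, take a generic constant $g$ of shape $A$ not occurring in $t$, and a support $D$ of $tg\in\langle B\rangle$. Let $\mathcal M$ be correct on $D$. We can give $g\gamma$ any value in $\mathcal M(A)$ without changing $t\gamma$. Hence $t\gamma\in\mathcal M(A\Rightarrow B)$. ∎

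Let $\mathcal P=\langle\top\rangle$ and let $\approx$ be the total relation. Let $\lhd$ consist of (S1)–(S3) and of the following rules, where $rec$ is the recursor of $C$:

- **(S4)** $t\lhd\emptyset$ if $t\in\langle\mathbf 0\rangle$;
- **(S5)** $rec\,\vec t\,t\,p\,\vec y\lhd\{y_i\,\vec a\mid c_i\text{ a constructor of }C,\ \vec a\in\langle c_i^\mu\rangle\}$ if $t\in\langle C_\mu\rangle$ and $\vec t,p,\vec y\in\mathcal P$.

**Lemma 16.** *These data form a frame, in which every $\langle A\rangle$ is saturated.*

*Proof.* Clearly $\langle A\rangle\subseteq\mathcal P$. We check that $\langle A\rangle$ is closed under each rule, in a $\mathcal P$-context $E$. In each case, we choose a common support $D$ for finitely many memberships, including those of the side terms of $E$ and the side conditions of the rule. We then fix a model $\mathcal M$ correct on $D$ and an $\mathcal M$-substitution $\gamma$. Thus $E\gamma$ is an $\mathcal{SN}$-context.

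For (S1)–(S3), we also let $D$ support the premise, if there is one. Applying $\gamma$ yields an instance of the same rule in the standard frame, under which $\mathcal M(A)$ is closed.

For (S4), the set $\{r\in\mathcal{SN}\mid E\gamma[r]\in\mathcal M(A)\}$ is saturated by (1). So it includes $\mathcal M(\mathbf 0)$, which contains $t\gamma$.

For (S5), choose for each constructor $c_i$ distinct fresh generic constants $\vec g_i$ of shapes $c_i^\mu$. By hypothesis, $E[y_i\vec g_i]\in\langle A\rangle$. We let $D$ contain $\mu$ and support these finitely many memberships too. By freshness,
$$E\gamma[y_i\gamma\,\vec a]\in\mathcal M(A)\quad\text{for all }\vec a\in\mathcal M(c_i^\mu).$$
Now consider
$$\{r\in\mathcal{SN}\mid E\gamma[rec\,\vec t\gamma\ r\ p\gamma\ \vec y\gamma]\in\mathcal M(A)\}.$$
This set is saturated by (1). Since no argument is recursive, (S3) shows that it contains every $c_i\vec a$ with $\vec a\in\mathcal M(c_i^\mu)$. As $\mu\in D$, it includes $\mathcal M(C_\mu)$, which contains $t\gamma$.

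Next, $\mathcal P\subseteq\mathcal{SN}$. Indeed, a support of $t\in\mathcal P$ has a correct model. Replacing the generic constants by variables then gives $t\gamma\in\mathcal{SN}$, hence $t\in\mathcal{SN}$.

Conditions (F1) and (F2) are immediate, and $\mathcal P=\langle\top\rangle$ is saturated. The other clauses of (F3) are inherited from $\mathcal{SN}$ by taking common supports. ∎

**Theorem 17 (Finitary types).** *A finitary nested type is normalizing iff $C\vec X$ has no negative occurrence in the arguments of its constructors. If it has one, some typable term has no normal form.*

*Proof.* A negative occurrence gives $C\vec X\prec^-C\vec X$, as in the proof of Theorem 13, and Lemma 10(3) applies.

If there is none, we use the frame of Lemma 16. We interpret the base signature as in Section 3. For a letter $F$, the label of $I_F(t,S)$ is taken to be $F$ followed by the label of $S$. We then put
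$$I_C(\vec t,\vec S)=\langle C_\mu\rangle,\quad\text{where $\mu$ is the tuple of labels of $\vec S$.}$$
Here we restrict labels to words of letters, which are the only ones we use.

By (S4) and Lemma 16, $\langle\mathbf 0\rangle$ is the least saturated set. So $[\![\bot]\!]=\langle\top\Rightarrow\mathbf 0\rangle$ by Lemma 15. By the same lemma and induction on $T$, we get $[\![T]\!]_\rho=\langle T^\mu\rangle$ for every argument type $T$, where $\mu$ is the tuple of labels of $\rho(\vec X)$.

The symbol $C$ is computable by (F3). If $\vec a\in\langle c^\mu\rangle$, then $c\,\vec a\in\langle C_\mu\rangle$, by adding $\mu$ to a common support. So the constructors are computable.

Finally, consider valid arguments $\vec t,t,p,\vec y$ of the recursor, with values $\vec S$ for the parameters and $Q$ for $P$. Let $\mu$ be the labels of $\vec S$. Since $\approx$ is total, the set $R=Q((\vec t,\vec S),t)$ does not depend on $\vec t$ or $t$. The validity of $y_i$ therefore gives $y_i\vec a\in R$ for all $\vec a\in\langle c_i^\mu\rangle$. By (S5), $rec\,\vec t\,t\,p\,\vec y\in R$. We conclude by Lemma 4. ∎

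With $nat$ as a leaf, the analogue of (S5) would require a common support for all numerals. Theorem 13 shows that this obstacle is real.

## 8 Decidability

**Theorem 18.** *For simple nested types with one parameter, normalization is decidable in polynomial time. With two parameters it is undecidable, provided that there are at least two letters.*

*Proof.* The condition of Theorem 17 is syntactic. For one parameter, let $\mathcal L^\delta$ be the set of words that are products of shifts with total sign $\delta$. It is recognized by a non-deterministic automaton of linear size, which records the current sign and a position in a shift. The type is balanced iff $\mathcal L^+\cap\mathcal L^-=\emptyset$, and this can be tested in polynomial time.

For two parameters, take any finite set of signed shifts containing a positive one. It comes from a simple infinitary type, with one constructor of argument $C(\mu\vec X)$ or $\neg C(\mu\vec X)$ for each signed shift. A block code reduces any finite alphabet to two letters. So it suffices to prove that balance is undecidable over arbitrary alphabets. We adapt the technique used in [5] for the freeness problem.

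Given pairs $(a_1,b_1),\ldots,(a_n,b_n)$ of non-empty words over an alphabet $\Lambda$, it is undecidable whether $a_1a_{i_2}\ldots a_{i_p}=b_1b_{i_2}\ldots b_{i_p}$ for some $p\ge1$ and $i_2,\ldots,i_p$. This is the modified Post problem [12].

Take new letters $\sharp,\circ,\flat$. Let $\ell(w)$ and $r(w)$ be obtained by inserting $\circ$ before and after each letter of $w$ respectively, so that $\ell(w){\circ}={\circ}r(w)$. Define:

| $x$ | $begin$ | $i\in\{1,\ldots,n\}$ | $end$ |
|---|---|---|---|
| $h(x)$ | $\sharp\,\ell(a_1)$ | $\ell(a_i)$ | $\circ\flat$ |
| $g(x)$ | $\sharp{\circ}\,r(b_1)$ | $r(b_i)$ | $\flat$ |

Take the shifts $(x,h(x))$ and $(x,g(x))$, all positive except $(begin,g(begin))$. A solution gives a word $begin\,i_2\ldots i_p\,end$ with the same image under $h$ and $g$, hence two equal products of opposite signs.

Conversely, take two equal products of opposite signs. By their first components, they use the same sequence of names $x$. Cut the second components before each $\sharp$. Since the signs differ, some block $z$ has a first factorization starting with $h(begin)$ and a second one starting with $g(begin)$.

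In the first, extend $h(begin)$ by as many consecutive factors $h(i)$ as possible. This gives $\sharp\ell(w)$, with $w=a_1a_{i_2}\ldots a_{i_p}$. What follows in $z$ is empty, or starts with a letter of $\Lambda$, with $\flat$, or with $\circ\flat$.

In the second, extend $g(begin)$ by as many consecutive factors $g(i)$ as possible. This gives $\sharp\ell(w'){\circ}$, with $w'=b_1b_{i_2}\ldots b_{i_q}$. What follows is empty, or starts with $\circ$ or $\flat$.

Thus $\sharp\ell(w)$ and $\sharp\ell(w')$ are both the longest prefix of $z$ in $\sharp({\circ}\Lambda)^*$, and $w=w'$. The only continuation of this prefix allowed by both descriptions is $\circ\flat$. So both runs of factors stop at the first $end$ of the block. Hence $p=q$, and we have a solution. ∎

## 9 Word-indexed families

We finally consider dependent types, where indices may grow, shrink or be quantified. Let $word$ be a base type with a constructor $nil$ and finitely many unary constructors $word\Rightarrow word$. An example is $nat$. An *index* is a term $\mu x$ or $\mu\,nil$, where $\mu$ is a word of unary constructors and $x$ a variable. We identify $\mu\,nil$ with $\mu$.

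**Definition 19 (Word families).** A *word family* is an inductive type $C:word\Rightarrow\star$ whose constructors have types
$$(\vec x:word)\,T_1\Rightarrow\cdots\Rightarrow T_n\Rightarrow C\,v,\qquad T::=B\mid C\,w\mid T\Rightarrow T\mid(y:word)T,$$
where $v,w$ are indices and $B$ is a type without $C$.

Let $G^0_C$ be the subgraph of $G_C$ obtained by substituting closed words only. Sending a normal term to its longest prefix of unary constructors maps the edges of $G_C$ to edges of $G^0_C$ of the same sign. So order-consistency can be tested on $G_C^0$.

An occurrence $C\,w$ in a constructor with output $C\,v$ is a *prefix rule* if $v$ and $w$ have the same variable. Otherwise it is a *jump*, and gives an edge from every instance of $v$ to every instance of $w$.

**Lemma 20 (Pumping).** *If $C$ is not order-consistent, then either $G^0_C$ has a negative cycle, or there are words $\mu,\nu$ and two sequences of prefix rules, of opposite signs, that both rewrite $\mu x$ to $\mu\nu x$, with $x$ a variable.*

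*Proof.* Assume that there is no negative cycle. Take $a_0\rightrightarrows a_1\rightrightarrows\cdots$ in $G^0_C$, and call *stage $i$* the two chosen paths from $a_i$ to $a_{i+1}$.

No vertex occurs in both stage $i$ and a stage $j\ge i+2$. Otherwise there would be cycles through either path of stage $i+1$, and one of them would be negative. No jump is used in two such stages either, since it would also link its later source to its earlier target. After dropping finitely many stages, only prefix rules are used. Moreover, the minimal length of a word in stage $i$ tends to infinity.

Let $K$ bound the lengths of the words in the rules. Let $b_0,b_1,\ldots$ be the infinite path formed by the negative paths of all stages. Since $|b_n|$ tends to infinity, there are infinitely many $n$ such that $K\le|b_n|\le|b_m|$ for all $m\ge n$. Infinitely many of these $b_n$ have the same prefix $\mu$ of length $K$. Fix one of them, $b_n=\mu\xi$.

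Choose a stage starting after position $n$ whose words all have length at least $|b_n|$. Then choose a position $n'$ after this stage such that $b_{n'}$ starts with $\mu$. Going through either path of the stage gives two paths of opposite signs from $b_n$ to $b_{n'}$. All their words have length at least $K+|\xi|$, so no rule reads or changes the suffix $\xi$. Hence $b_{n'}=\mu\nu\xi$ for some $\nu$, and $\xi$ can be replaced by a variable. ∎

**Theorem 21 (Word families).** *Let $C$ be a word family with a constructor $var:(x:word)\,nat\Rightarrow C\,x$. Then $C$ is normalizing iff it is order-consistent, and this is decidable. If it is not order-consistent, some typable term has no normal form.*

*Proof.* Order-consistency is sufficient by Theorem 8. For the converse, let $\Delta=x:word$ and let $\Theta$ consist of the substitutions of closed words.

By recursion on its first argument and case analysis on its second, we define
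$$cast:(y,y':word)(P:word\Rightarrow\star)\,P\,y\Rightarrow P\,y'.$$
We take the identity for $cast\,nil\,nil\,P$. For each unary constructor $f$, we take $cast\,y\,y'\,([z]P(fz))$ for $cast\,(fy)(fy')\,P$. We take $\bullet$ in all other cases. Then $cast\,\xi\,\xi\,P\,a\to^*a$ for every closed word $\xi$.

For an index $w$ in $\Delta$, we get $T\{y\mapsto w\}\prec^+(y:word)T$ by
$$i\,a=[y]\,cast\,w\,y\,([y]T)\,a,\qquad o\,f\,k=k\,(f\,w).$$
Next, let $\eta$ substitute indices in $\Delta$ for the variables $\vec x$ of a constructor $c$. We get $T_j\eta\prec^+C\,v\eta$ as follows. Put $i\,a=c\,\vec x\eta\bullet\cdots a\cdots\bullet$. Let $o\,t\,k$ apply the recursor to $t$ with result type $\bot$. Its branch for $c$ casts the $j$-th argument from $T_j$ to $T_j\eta$, one variable at a time, and passes it to $k$. Its other branches are $\bullet$. In $o\,(i\,a)\,k$, all these casts reduce away once $x$ is a closed word.

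Together with Lemma 10, this gives $C\,w\eta\prec^\delta C\,v\eta$ for every occurrence $C\,w$ of sign $\delta$ and every substitution $\eta$ of indices in $\Delta$. A negative cycle then yields a term without normal form by Lemma 10(3). In the other case of Lemma 20, we apply Lemma 11 to $Y=C(\mu x)$ and $\sigma=\{x\mapsto\nu x\}$. The numeric channel comes from $var$.

For decidability, we use Rabin's theorem [17]: the monadic second-order theory of the full tree over a finite alphabet, with its successor functions, is decidable. Taking the unary constructors as successors, the edges of $G^0_C$ of each sign are first-order definable.

There is a path of sign $\delta$ from $a$ to $b$ iff $b\in Z^\delta$ for all sets $Z^+,Z^-$ such that $a\in Z^+$, positive edges preserve each set, and negative edges lead from each set into the other. So $\rightrightarrows$ is definable. Finally, order-consistency fails iff there is a non-empty set $Z$ such that every $a\in Z$ has a conflict $a\rightrightarrows b$ with $b\in Z$. ∎

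## 10 Conclusion

Mendler's criterion has two exact generalizations to simple nested types. For finitary types, only negative cycles among instances matter. As soon as the type can carry numerals, through a leaf $nat$ or a recursive argument, every imbalance of signs yields a term without normal form. For word families with a constructor $var$, order-consistency is the exact criterion, and it is decidable. With two parameters, no decidable criterion can be exact, even for simple nested types.

We have not treated strong recursors. The exact condition also remains open for word families without $var$, and for nested types that are neither finitary nor infinitary.
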